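# LOGARITHMICALLY MANY NEWTON MATRICES SUFFICE FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS, WITH APPLICATIONS TO QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic interior-point method for monotone linear complementarity problems of order $m$ that halves its barrier parameter with a single Newton matrix. For a solvable problem with a known bound on some solution, it reaches relative accuracy $\varepsilon$ with $\log_2(m/\varepsilon)+O(1)$ Newton matrices, whereas the classical bound is $O(\sqrt m\log(m/\varepsilon))$. An iteration costs one inversion and $O(m^2\log^2m)$ further operations. Alternatively, it costs one factorization, $O(\sqrt m\log^2m)$ solves with it, and $O(m^{3/2}\log^3m)$ further operations. All counts refer to exact real arithmetic with square roots. As a consequence, linear and convex quadratic programs with bounded variables can be solved to accuracy $\varepsilon$ in matrix multiplication time, up to logarithmic factors, whatever the exponent of matrix multiplication is. The method applies to affine quasi-variational inequalities whose reduced KKT matrix is positive semidefinite, and a conic version covers bilinear constraints.

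**Key Words:** Quasi-variational inequality; Linear complementarity problem; Interior-point method; Iteration complexity; Matrix multiplication time.

## 1 Introduction

Our starting point is the affine *quasi-variational inequality* (QVI), which asks for $x^*\in K(x^*)$ with

$$(Gx^*+f)^T(y-x^*)\ge 0\quad\forall y\in K(x^*),\qquad K(x):=\{y\in\mathbb R^n\mid Ey\le b+Cx\}. \tag{1}$$

Here $G\in\mathbb R^{n\times n}$ is nonsingular and $E,C\in\mathbb R^{m\times n}$. The constraints are affine in $y$, so (1) is equivalent to its KKT conditions. Eliminating $x=-G^{-1}(f+E^T\lambda)$ turns these into the *linear complementarity problem* (LCP)

$$w=M\lambda+q,\qquad \lambda\ge0,\quad w\ge 0,\quad \lambda^Tw=0, \tag{2}$$

with

$$M=(E-C)G^{-1}E^T,\qquad q=b+(E-C)G^{-1}f. \tag{3}$$

We study (2) for an arbitrary positive semidefinite, not necessarily symmetric, matrix $M$. This *monotone* case also contains linear and convex quadratic programming.

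Facchinei, Kanzow, Karl, and Sagratella [9] compared a semismooth Newton method for QVIs with the interior-point method of [10]. For problem (1), each iteration of either method factorizes a new *Newton matrix*

$$\begin{pmatrix}G&E^T&0\\E-C&0&I\\0&D_1&D_2\end{pmatrix},\qquad D_1,D_2\text{ diagonal}. \tag{4}$$

In their tests the semismooth method usually needed fewer iterations, but it failed on a third of the runs. They therefore suggested combining the two methods. Behind this suggestion lies a basic question: can a method be *guaranteed* to succeed with few Newton matrices, when its remaining work is of lower order?

The classical guarantee is $O(\sqrt m\log(m/\varepsilon))$ iterations. It is due to Renegar [24] for linear programming and to Kojima, Mizuno, and Yoshise [17] for monotone LCPs. For linear programs, Lee and Sidford [18] replaced $m$ by the rank of the constraint matrix, up to logarithmic factors. The recent bounds of Ma, Végh, and Vladu [21] for sufficient LCPs retain the factor $\sqrt m$ in the monotone case. Todd and Ye [26] proved that a broad class of long-step methods can need order $m^{1/3}$ iterations. Practical codes save factorizations by computing several corrections with each one [12], but we know of no dimension-free bound for such schemes.

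A second line of work keeps the $\sqrt m$ iterations and updates the inverse of the Newton matrix, an idea going back to Karmarkar [16]. Cohen, Lee, and Song [6] obtained in this way a randomized method for linear programs with cost

$$\big(m^{\omega}+m^{2.5-\alpha/2}+m^{2+1/6}\big)\,m^{o(1)}\log(m/\varepsilon),$$

where $\omega$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. Van den Brand [2] gave a deterministic version, and Jiang, Song, Weinstein, and Zhang [13] lowered $1/6$ to $1/18$. With the presently known exponents the first term dominates. These bounds nevertheless leave open whether linear programming is as cheap as matrix inversion for every value of $\omega$. For sparse problems, the same approach relies on dynamic data structures adapted to the sparsity pattern, see [8].

The aim of this paper is to show that one fixed Newton matrix is enough to halve the barrier parameter. The main result, Theorem 3.5, concerns solvable monotone LCPs with a known bound on some solution. It gives relative accuracy $\varepsilon$ after $\log_2(m/\varepsilon)+O(1)$ iterations, and each iteration can be implemented in two ways.

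- With an explicit inverse, the remaining work is $O(m^2\log^2m)$. Hence both extra terms in the bound above can be removed, deterministically and for all such LCPs.
- With any factorization, used as a black box, the remaining work is $O(\sqrt m\log^2m)$ solves and $O(m^{3/2}\log^3m)$ operations. Up to logarithms, this equals the work that a short-step method spends outside its factorizations, while the number of factorizations drops by a factor of order $\sqrt m$.

To our knowledge, both statements are new even for linear programming.

The idea is as follows. After the usual primal-dual scaling and normalization, the next target point has $l_1$ norm $O(m)$, although single components may be large. A splitting method needs about $p$ steps to settle a component of size $p$. We therefore give every component its own clock, with a rate that follows the size of the component. The total number of component updates is then nearly linear in $m$.

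The ingredients have known origins. The basic step is Peaceman–Rachford splitting [20], applied to the smoothing function of [4, 14]. Splitting inside an interior-point method appears in [19], and cheap inner steps alternate with rescalings in Chubanov's method [5]. Fixed point iterations with coordinate updates are analyzed in [7]. Our use of time-integrated residuals resembles conservative local time stepping [23], and the doubling of step sizes resembles unconstrained online learning [25]. Storing the part of a matrix on which explicit steps fail, as we do in Section 3.2, is related to [15].

Section 2 describes the method and Section 3 proves the complexity bounds. Section 4 treats the constraint classes of [9] and convex quadratic programs. Section 5 states the limits of the results.

*Notation:* Norms are Euclidean unless marked otherwise, $e$ is the vector of ones, and $\circ$ is the componentwise product. Inequalities and scalar functions act componentwise on vectors. Positive (semi)definite matrices need not be symmetric, and $\mu^s_m(A)$ is the smallest eigenvalue of $\frac12(A+A^T)$. We assume $m\ge2$. An *operation* is an exact arithmetic operation, comparison, or square root. From now on, $\omega\ge 2$ is any number such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. They can then also be inverted in $O(m^\omega)$ operations [3].

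## 2 The Method

Throughout Sections 2 and 3, $M$ is positive semidefinite. The iterates lie in the wide neighborhoods

$$\mathcal N(\mu,\Gamma):=\{(\lambda,w)>0\mid w=M\lambda+q,\ \ \lambda\circ w\ge\mu e,\ \ \lambda^Tw\le\Gamma m\mu\}.$$

Given $(\lambda,w)\in\mathcal N(\mu,\Gamma)$, we set

$$D:=\operatorname{diag}\Big(\sqrt{\lambda_i/w_i}\Big),\qquad s:=\sqrt{\lambda\circ w/\mu},\qquad U:=2(I+DMD)^{-1}-I, \tag{5}$$

and we define the affine set

$$\mathcal A:=\{(u,v)\mid v-s=DMD(u-s)\}.$$

The matrix $I+DMD$ is the usual primal-dual Newton matrix in reduced form. A *solve* is the computation of $(I+DMD)^{-1}g$ for one vector $g$. For the QVI (1), it amounts to one system with the matrix (4), where $D_1=D^{-1}$, $D_2=D$, and the right-hand side is $(0,0,g)$.

**Proposition 2.1** *The following statements hold.*

*(a) We have $s\ge e$, $\|s\|^2\le\Gamma m$, and $(s,s)\in\mathcal A$. A pair $(u,v)$ lies in $\mathcal A$ if and only if $\lambda':=\sqrt\mu Du$ and $w':=\sqrt\mu D^{-1}v$ satisfy $w'=M\lambda'+q$.*

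*(b) We have $\|U\|\le1$. A pair $(u,v)$ lies in $\mathcal A$ if and only if $u-v=U(u+v-2s)$.*

*(c) The function $(u,v)\mapsto u^Tv$ is convex on $\mathcal A$.*

**Proof.** Part (a) follows from the definitions, since $\sqrt\mu Ds=\lambda$ and $\sqrt\mu D^{-1}s=w$. The matrix $\tilde M:=DMD$ is positive semidefinite, which gives (c).

If $g=(I+\tilde M)\xi$, then $Ug=(I-\tilde M)\xi$, so $\|g\|^2-\|Ug\|^2=4\xi^T\tilde M\xi\ge0$. Adding $u+v-2s$ to both sides of the equation in (b) turns it into $(I+\tilde M)(u-s)=u+v-2s$. This is the equation defining $\mathcal A$. □

For $z\in\mathbb R^m$ let

$$\phi(z):=\sqrt{z\circ z+5e},\qquad u(z):=\frac{\phi(z)+z}2,\qquad v(z):=\frac{\phi(z)-z}2,$$

and define the residual

$$r(z):=U(\phi(z)-2s)-z. \tag{6}$$

Then $u(z),v(z)>0$ and $u(z)\circ v(z)=\frac54e$. By Proposition 2.1 (b),

$$\big(u(z)+\tfrac12r(z),\ v(z)-\tfrac12r(z)\big)\in\mathcal A\qquad\forall z\in\mathbb R^m. \tag{7}$$

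The Peaceman–Rachford step is $z\leftarrow z+r(z)$. We let each component take such steps at its own rate, in an artificial time $\tau$.

**Definition 2.2** *Let $N\ge1$ and $t>0$. A* run *of length $t$ with base rate $N$ consists, for each index $i$, of finitely many update times $0=t_{i,0}<\dots<t_{i,l_i}=t$, values $z_{i,j}$, and rates $p_{i,j}$, where $z_{i,0}=0$ and $p_{i,0}=N$. Put $z_i(\tau):=z_{i,j}$ for $\tau\in[t_{i,j},t_{i,j+1})$. For all $i$ and $j<l_i$ we require*

$$p_{i,j}\,(t_{i,j+1}-t_{i,j})\le1, \tag{8}$$

$$z_{i,j+1}=z_{i,j}+p_{i,j}\int_{t_{i,j}}^{t_{i,j+1}}r_i(z(\tau))\,d\tau, \tag{9}$$

$$p_{i,j+1}=\begin{cases}2p_{i,j}&\text{if }|z_{i,j+1}|\ge p_{i,j},\\ p_{i,j}&\text{otherwise.}\end{cases} \tag{10}$$

*The run is* tame *if $|z_{i,j+1}|<2p_{i,j}$ for all $i$ and $j<l_i$. We write $p_i:=p_{i,l_i}$ for the final rates.*

In a tame run, $|z_{i,j}|<p_{i,j}$ holds for all $i$ and $j$. Since $z(\cdot)$ is piecewise constant, all integrals are finite sums. Two ways of producing tame runs are given in Section 3.

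**Algorithm 2.3**

`(S.0)`: *Choose $\Gamma\ge4$, $\mu_0>0$, $(\lambda^0,w^0)\in\mathcal N(\mu_0,\Gamma)$, and a tolerance $\gamma\ge0$. Set $\eta:=1/(4\Gamma)$, $T:=12\Gamma\lceil\log_2(\Gamma m)\rceil$, and $k:=0$.*

`(S.1)`: *If $(\lambda^k)^Tw^k\le\gamma$: STOP.*

`(S.2)`: *Define $D$, $s$, and $U$ by (5) from $(\lambda^k,w^k)$ and $\mu_k$. Invert or factorize the Newton matrix.*

`(S.3)`: *Compute a tame run of length $T$. Let $\bar u,\bar v,\bar r$ be the averages of $u(z(\tau))$, $v(z(\tau))$, $r(z(\tau))$ over $[0,T)$, and set*

$$u^+:=(1-\eta)\big(\bar u+\tfrac12\bar r\big)+\eta s,\qquad v^+:=(1-\eta)\big(\bar v-\tfrac12\bar r\big)+\eta s.$$

`(S.4)`: *Set $\lambda^{k+1}:=\sqrt{\mu_k}\,Du^+$, $w^{k+1}:=\sqrt{\mu_k}\,D^{-1}v^+$, $\mu_{k+1}:=2\mu_k/\Gamma$, $k\leftarrow k+1$, and go to (S.1).*

## 3 Complexity Analysis

The whole analysis rests on the following lemma. Its first part bounds the sum of all rates, and thereby the work. Its second part bounds the integrated residual in the maximum norm.

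**Lemma 3.1** *Consider a run of length $t$, and write $z=z(\tau)$ and $r=r(z(\tau))$. Then*

$$0\le\frac12\sum_{i=1}^m(p_i-N)\le\int_0^t\big(2z^Tr+\|r\|^2\big)\,d\tau\le4\Gamma mt. \tag{11}$$

*If the run is tame, then also*

$$\Big\|\int_0^tr\,d\tau\Big\|_\infty\le1+\log_2(1+8\Gamma mt). \tag{12}$$

**Proof.** By (6) and $\|U\|\le1$,

$$\|z+r\|^2\le\|\phi(z)-2s\|^2=\|z\|^2+5m-4s^T\phi(z)+4\|s\|^2.$$

We have $s^T\phi(z)\ge\sqrt5\,m$ and $\|s\|^2\le\Gamma m$. Hence $2z^Tr+\|r\|^2\le4\Gamma m$ at all times, which proves the last inequality in (11).

Now fix $i$, write $l=l_i$, and let $J$ be the set of those $j$ for which the rate doubles in (10). Then

$$\sum_{j\in J}p_{i,j}=p_i-N,\qquad |J|=\log_2(p_i/N).$$

For any numbers $a_0=0,a_1,\dots,a_l$, summation by parts gives

$$\sum_{j=0}^{l-1}\frac{a_{j+1}-a_j}{p_{i,j}}=\frac{a_l}{p_i}+\sum_{j\in J}\frac{a_{j+1}}{2p_{i,j}}. \tag{13}$$

Let $\Delta_j$ denote the integral in (9). The component $z_i$ is constant on $[t_{i,j},t_{i,j+1})$. The Cauchy–Schwarz inequality and (8) therefore yield

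$$\int_{t_{i,j}}^{t_{i,j+1}}(2z_ir_i+r_i^2)\,d\tau\ \ge\ 2z_{i,j}\Delta_j+p_{i,j}\Delta_j^2\ =\ \frac{z_{i,j+1}^2-z_{i,j}^2}{p_{i,j}}.$$

We sum over $j$ and apply (13) with $a_j=z_{i,j}^2$. Since $z_{i,j+1}^2\ge p_{i,j}^2$ for $j\in J$, we get

$$\int_0^t(2z_ir_i+r_i^2)\,d\tau\ge\frac12\sum_{j\in J}p_{i,j}=\frac12(p_i-N).$$

Summing over $i$ completes the proof of (11).

Finally, apply (13) with $a_j=z_{i,j}$. By (9), the left-hand side equals $\int_0^tr_i\,d\tau$. In a tame run, each of the $1+|J|$ terms on the right has absolute value at most one. By (11), $p_i/N\le1+8\Gamma mt$, and (12) follows. □

**Theorem 3.2** *Whichever tame runs are used in (S.3), Algorithm 2.3 satisfies*

$$(\lambda^{k+1},w^{k+1})\in\mathcal N(\mu_k,2)\subseteq\mathcal N(\mu_{k+1},\Gamma)$$

*in every iteration. In particular, $(\lambda^k)^Tw^k\le\Gamma m\mu_0\,(2/\Gamma)^k$.*

**Proof.** The inclusion holds because $\mu_{k+1}\le\mu_k$ and $\Gamma\mu_{k+1}=2\mu_k$. By induction we may assume $(\lambda^k,w^k)\in\mathcal N(\mu_k,\Gamma)$. In view of Proposition 2.1 (a), we have to show that

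$$(u^+,v^+)\in\mathcal A,\qquad (u^+)^Tv^+\le2m,\qquad u^+,v^+>0,\qquad u^+\circ v^+\ge e.$$

The pair $(\tilde u,\tilde v):=(\bar u+\frac12\bar r,\ \bar v-\frac12\bar r)$ is an average of the points (7), so it lies in $\mathcal A$. The same is then true of $(u^+,v^+)$.

The two vectors in (7) have sum $\phi(z)$ and difference $z+r$. Their inner product is therefore

$$\tfrac14\big(\|\phi(z)\|^2-\|z+r\|^2\big)=\tfrac14\big(5m-2z^Tr-\|r\|^2\big).$$

By (11), the time average of this quantity is at most $\frac54m$. Using Proposition 2.1 (c) twice, we obtain $\tilde u^T\tilde v\le\frac54m$ and

$$(u^+)^Tv^+\le(1-\eta)\,\tilde u^T\tilde v+\eta\|s\|^2\le\tfrac54m+\tfrac14m\le2m.$$

Next let $L:=\lceil\log_2(\Gamma m)\rceil\ge3$. Then $1+8\Gamma mT\le97\,\Gamma^2mL\le2^{7+3L}$, and (12) gives

$$\|\bar r\|_\infty\le\frac{8+3L}{T}\le\frac{6L}{12\Gamma L}=2\eta.$$

Since $s\ge e$, it follows that $u^+\ge(1-\eta)\bar u>0$ and $v^+\ge(1-\eta)\bar v>0$. The Cauchy–Schwarz inequality and $u(z)\circ v(z)=\frac54e$ imply $\bar u\circ\bar v\ge\frac54e$. As $\eta\le\frac1{16}$, we conclude that

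$$u^+\circ v^+\ge\big(\tfrac{15}{16}\big)^2\,\tfrac54\,e\ge e.\qquad\square$$

It remains to produce tame runs cheaply. We will use the following observation. A process that has obeyed (8)–(10) up to a time $t$ can be *closed* to a run of length $t$ by updating, at time $t$, every component not already updated at that time. Closing does not lower any rate. Hence the bound on the rates in (11) holds at every stage of the process.

### 3.1 Using an Explicit Inverse

Between two updates of component $i$, consider its tentative value

$$y_i(\tau):=z_{i,j}+p_{i,j}\int_{t_{i,j}}^\tau r_i(z(\tau'))\,d\tau'.$$

We update component $i$ at the first time $\tau>t_{i,j}$ at which

$$p_{i,j}(\tau-t_{i,j})=1\qquad\text{or}\qquad|y_i(\tau)|=p_{i,j}. \tag{14}$$

**Theorem 3.3** *Let $N=1$. Rule (14), followed by closing at time $T$, produces a tame run with $O(\Gamma^3m\log^2(\Gamma m))$ updates. If $U$ is known explicitly, (S.3) takes $O(\Gamma^3m^2\log^2(\Gamma m))$ operations.*

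**Proof.** Every update satisfies (8) and $|z_{i,j+1}|\le p_{i,j}$, so the run is tame. After an update we have $|y_i|<p_{i,j+1}$, so the next update of the same component occurs strictly later.

An update of the first kind in (14) ends a time interval of length at least $1/p_i$. Component $i$ thus has at most $p_iT$ such updates. An update of the second kind doubles the rate, so there are at most $\log_2p_i\le p_i$ of them. Closing adds at most one more. By (11), the total number of updates at any stage is at most

$$(T+2)\sum_{i=1}^mp_i\le(T+2)(m+8\Gamma mT)=O(\Gamma^3m\log^2(\Gamma m)).$$

In particular, the process reaches time $T$.

Between consecutive updates, $r$ is constant and each $y_i$ is affine in $\tau$. Finding the next update time and advancing all integrals therefore takes $O(m)$ operations. When $z_i$ changes, the vector $r$ changes by a multiple of the $i$-th column of $U$ and a multiple of the $i$-th unit vector. This also takes $O(m)$ operations. □

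### 3.2 Using a Factorization

For large sparse problems, $U$ should not be formed. We then take a larger base rate and update all slow components together.

**Theorem 3.4** *Let $\Gamma=4$. Then (S.3) can be carried out with $O(\sqrt m\log^2m)$ solves and $O(m^{3/2}\log^3m)$ further operations.*

**Proof.** Let $N:=\lceil\sqrt m\rceil$ and $P:=8\Gamma mT=O(m\log m)$. Call a component *fast* if its current rate exceeds $N$, and *slow* otherwise. Let $\mathcal F$ be the set of fast components. This set only grows. A fast component has rate at least $2N$, so (11) gives, at every stage,

$$|\mathcal F|\le P/N,\qquad\sum_{i\in\mathcal F}p_i\le2P. \tag{15}$$

When a component becomes fast, we compute its column of $U$ by one solve and store it. Thus the submatrix $U_{\mathcal F\mathcal F}$ is always available.

We proceed in rounds. A round starts at a time $t_0$ at which all components have just been updated, or at $t_0=0$. Put $t_1:=\min\{t_0+1/N,T\}$ and compute $r(z(t_0))$ by one solve. Keep the slow components fixed, apply rule (14) to the fast components on $[t_0,t_1]$, and record their updates. This simulation needs only $r_{\mathcal F}$ and $U_{\mathcal F\mathcal F}$, so each update costs $O(|\mathcal F|)$ operations.

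The bounds (15) also hold for this simulation, because (11) does not require tameness. Counting as in Theorem 3.3, a fast component is updated at most $3p_i/N$ times in the round. The simulation thus has $O(P/N)$ updates and costs $O(P^2/N^2)$ operations.

We now decide where the round ends. For $t\in[t_0,t_1]$ let

$$\chi(t):=\max_{i\notin\mathcal F}|y_i(t)|/N,$$

with $\chi:=0$ if all components are fast. Then $\chi(t_0)<1$. One value of $\chi$ costs one solve and $O(m+P/N)$ operations, since

$$\int_{t_0}^tr\,d\tau=U\int_{t_0}^t(\phi(z)-2s)\,d\tau-\int_{t_0}^tz\,d\tau.$$

If $\chi(t_1)<2$, set $t':=t_1$. Otherwise, use bisection to find $t'\in(t_0,t_1)$ with $1\le\chi(t')<2$. The bisection keeps an interval with $\chi<1$ at its left end and $\chi\ge2$ at its right end. During the simulation, $|z_i|\le N+P$ for all $i$. By (6), $\|r\|$ is then bounded by a fixed polynomial in $m$, and so is the Lipschitz constant of $\chi$. Hence the bisection stops after $O(\log m)$ steps.

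Repeat the simulation up to $t'$, discard everything later, and close at $t'$. The slow components satisfy (8) because $t'-t_0\le1/N$. Their updates are tame because $\chi(t')<2$.

If $t'<t_1$, then $\chi(t')\ge1$, so at least one component becomes fast. The number of rounds is therefore at most

$$NT+1+P/N=O(\sqrt m\log m).$$

Each round uses $O(\log m)$ solves and $O(m\log^2m)$ operations. The stored columns add at most $P/N$ solves and $O(mP/N)$ operations. The averages in (S.3) are accumulated within the same bounds. □

### 3.3 Starting Point and Termination

A standard embedding with one artificial variable, of the type used in [17], supplies a starting point. This leads to our main result.

**Theorem 3.5** *Let $M$ be positive semidefinite. Suppose that (2) has a solution with $\lambda^*\le\rho e$, where $\rho>0$ is known. Choose $\sigma>0$ with $\sigma\ge\|\rho Me+q\|_\infty$, and let $\varepsilon\in(0,1)$. Then a deterministic algorithm finds $(\lambda,w)>0$ with*

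$$\lambda^Tw\le\varepsilon\rho\sigma,\qquad0\le w-M\lambda-q\le2\varepsilon\sigma e \tag{16}$$

*in at most $\lceil\log_2((m+1)/\varepsilon)\rceil+2$ iterations. Each iteration uses a single matrix $I+DMD$, with $D$ positive diagonal, and costs either*

*(a) one inversion and $O(m^2\log^2m)$ further operations, or*

*(b) one factorization, $O(\sqrt m\log^2m)$ solves, and $O(m^{3/2}\log^3m)$ further operations.*

*In particular, $O\big((m^\omega+m^2\log^2m)\log(m/\varepsilon)\big)$ operations suffice. For fixed $\omega>2$, a different choice of $\Gamma$ achieves (16) in $O\big(m^\omega(1+\log(1/\varepsilon)/\log m)\big)$ operations.*

**Proof.** Let $a:=\sigma e-\rho Me-q$, so that $0\le a\le2\sigma e$. Consider the LCP of order $m+1$ given by

$$\begin{pmatrix}w\\\zeta\end{pmatrix}=\begin{pmatrix}M&a\\-a^T&0\end{pmatrix}\begin{pmatrix}\lambda\\\theta\end{pmatrix}+\begin{pmatrix}q\\\rho\sigma+\rho a^Te\end{pmatrix}. \tag{17}$$

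Its matrix is positive semidefinite. The point $\lambda=\rho e$, $\theta=1$, $w=\sigma e$, $\zeta=\rho\sigma$ satisfies (17), and all its complementary products equal $\rho\sigma$. We start Algorithm 2.3 there with $\mu_0:=\rho\sigma$ and $\gamma:=\varepsilon\rho\sigma$. By Theorem 3.2, it stops after at most

$$1+\left\lceil\frac{\log(2(m+1)/\varepsilon)}{\log(\Gamma/2)}\right\rceil \tag{18}$$

iterations. For $\Gamma=4$, this is the stated number.

The point $(\lambda^*,0)$ solves the enlarged problem, with slacks $w^*$ and

$$\zeta^*=\rho\sigma+a^T(\rho e-\lambda^*)\ge\rho\sigma.$$

For the final iterate, monotonicity gives

$$0\le(\lambda-\lambda^*)^T(w-w^*)+\theta(\zeta-\zeta^*)\le\lambda^Tw+\theta\zeta-\theta\zeta^*\le(\varepsilon-\theta)\rho\sigma.$$

Thus $\theta\le\varepsilon$. Since $w-M\lambda-q=\theta a$, we obtain (16).

A Newton matrix of (17) is a matrix $I+DMD$ bordered by one row and one column. Its scalar Schur complement is at least one. After one extra solve per iteration, each solve with the bordered matrix reduces to one solve with $I+DMD$ and $O(m)$ operations. Likewise, its inverse follows from $(I+DMD)^{-1}$ in $O(m^2)$ operations. Parts (a) and (b) now follow from Theorems 3.3 and 3.4.

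For the last statement, take $\Gamma:=\max\{4,\lceil m^{(\omega-2)/4}\rceil\}$. By Theorem 3.3, an iteration then costs $O(m^\omega)$ operations. The bound (18) becomes $O(1+\log(1/\varepsilon)/\log m)$. □

Thus, for $\omega>2$, any accuracy $\varepsilon=m^{-O(1)}$ costs $O(m^\omega)$ operations, with no logarithmic factor. For linear programming and $\omega=3$, a saving of a factor $\log m$ was obtained earlier by Anstreicher [1].

Under the regularity condition of [9, Theorem 3.2], the method can be finished exactly by one semismooth Newton step for the equation $\min\{\lambda,M\lambda+q\}=0$. Trying this step in every iteration gives a hybrid of the kind proposed in [9], and it at most doubles the number of factorizations. The argument is standard.

**Proposition 3.6** *In the setting of Theorem 3.5, let $\delta:=\{i\mid w_i^*=0\}$ and suppose that $M_{\delta\delta}$ is a P-matrix. Run the algorithm with $\gamma=0$, and put $S:=\{i\le m\mid\lambda_i^k>w_i^k\}$. For all large $k$, the system*

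$$M_{SS}\lambda_S=-q_S,\qquad\lambda_i=0\quad(i\notin S)$$

*has the unique solution $\lambda^*$.*

**Proof.** Let $(\lambda',w')$ be any solution of (2). All products $(\lambda'-\lambda^*)_i(w'-w^*)_i$ are nonpositive and their sum is nonnegative, so they all vanish. Hence $\lambda'$ is supported in $\delta$, and the P-property gives $\lambda'=\lambda^*$.

Monotonicity between the starting point and the $k$-th iterate of (17) shows that $\sigma e^T\lambda^k+\rho e^Tw^k$ is bounded. By the proof of Theorem 3.5, every accumulation point solves (2). Therefore $(\lambda^k,w^k)\to(\lambda^*,w^*)$.

For large $k$ we then have $\{i\mid\lambda_i^*>0\}\subseteq S\subseteq\delta$. Thus $\lambda^*$ solves the system, and $M_{SS}$ is nonsingular. □

## 4 Applications

### 4.1 Moving Sets and Variable Right-hand Sides

For the QVI (1), the point $x=-G^{-1}(f+E^T\lambda)$ satisfies the Lagrangian equation exactly, and (16) bounds the remaining KKT residuals. Two conditions from [9] guarantee monotonicity.

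**Corollary 4.1** *Let $G$ be positive definite, and assume one of the following.*

*(a) $K(x)=Bx+c_0+Q$, where $Q=\{y\mid Ey\le b_0\}$ is nonempty and $\|B\|<\mu_m^s(G^{-1})/\|G^{-1}\|$.*

*(b) $\|C\|\,\|G^{-1}\|\,\|E\|<\mu_m^s(EG^{-1}E^T)$.*

*Then the LCP (2)–(3) is monotone and solvable. Hence Theorem 3.5 applies once a bound $\rho$ on some multiplier vector is known.*

**Proof.** In case (a) we have $C=EB$, so $M=E(I-B)G^{-1}E^T$. As observed in [9],

$$\xi^TBG^{-1}\xi\le\|B\|\,\|G^{-1}\|\,\|\xi\|^2<\xi^TG^{-1}\xi\qquad\forall\xi\ne0.$$

Thus $(I-B)G^{-1}$ is positive definite and $M$ is positive semidefinite. The substitution $\xi=(I-B)x-c_0$ turns (1) into an affine variational inequality on $Q$ with the positive definite matrix $G(I-B)^{-1}$. This problem has a solution, and multipliers exist because the constraints are affine.

In case (b), the same norm estimate shows that $M=EG^{-1}E^T-CG^{-1}E^T$ is positive definite. Hence (2) is solvable. □

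The inequalities in (a) and (b) are conditions (20) and (24) of [9]. Case (a) needs no linear independence of the active constraints.

### 4.2 Bilinear Constraints

The third class in [9] leads to second-order cones. Let $\mathcal K\subset\mathbb R^m$ be a product of half-lines and second-order cones. We regard it as the cone of squares of a Euclidean Jordan algebra, in coordinates that are orthonormal for the trace inner product. In this subsection, $e$ is the identity, $\nu=\|e\|^2\ge2$ is the rank, and $\preceq$ is the cone order.

We use three standard facts [11, 22].

1. For $\lambda,w\succ0$ there is a symmetric positive definite, block-diagonal automorphism $D$ of $\mathcal K$ with $D^{-1}\lambda=Dw$ and $(Du)^{-1}=D^{-1}u^{-1}$ for all $u\succ0$.
2. The map $u\mapsto u^{-1}$ is order-reversing and convex with respect to $\preceq$ on the interior of $\mathcal K$.
3. If every block of $z$ has norm at most $\beta$, then $-\beta e\preceq z\preceq\beta e$.

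**Theorem 4.2** *Let $M$ be positive semidefinite, and consider (2) with $\lambda,w\in\mathcal K$. Suppose that some solution satisfies $\lambda^*\preceq\rho e$ and that $-\sigma e\preceq\rho Me+q\preceq\sigma e$, with $\rho,\sigma>0$ known. Then (16), read in the cone order, is reached in at most $\lceil\log_2((\nu+1)/\varepsilon)\rceil+2$ iterations.*

*Each iteration uses one matrix $I+DMD$, with $D$ block diagonal, and $O(\nu\log^2\nu)$ solves. If the cones have bounded dimension, an iteration can instead be done with one inversion and $O(m^2\log^2m)$ further operations.*

**Proof.** Define the neighborhood by $w\succeq\mu\lambda^{-1}$ and $\lambda^Tw\le\Gamma\nu\mu$. Take $D$ from fact 1 and put $s:=Dw/\sqrt\mu$. Then $s\succeq s^{-1}$, so $s\succeq e$, and Proposition 2.1 holds with $\nu$ in place of $m$.

Set $\phi(z):=(z^2+5e)^{1/2}$. The spectral decomposition gives

$$\|\phi(z)\|^2=\|z\|^2+5\nu,\qquad s^T\phi(z)\ge\sqrt5\,\nu,\qquad v(z)=\tfrac54u(z)^{-1}\succ0.$$

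In Definition 2.2 and in (14), let $i$ index the blocks and read absolute values as Euclidean norms. The proof of Lemma 3.1 is then unchanged, and (12) bounds the norm of each block.

The gap estimate in Theorem 3.2 is also unchanged. Fact 3 gives $u^+\succeq(1-\eta)\bar u$ and $v^+\succeq(1-\eta)\bar v$. By fact 2,

$$v^+\succeq\tfrac54(1-\eta)\,\bar u^{-1}\succeq\tfrac54(1-\eta)^2(u^+)^{-1}\succeq(u^+)^{-1}.$$

By fact 1, this is the required neighborhood condition.

There are at most $\nu$ blocks, so the count in Theorem 3.3 gives $O(\nu\log^2\nu)$ block updates for $\Gamma=4$. The update times are roots of scalar quadratic equations. After an update, $r$ is recomputed by one solve. If $U$ is known and the blocks have bounded dimension, $O(m)$ operations suffice instead.

Finally, the embedding (17) works over $\mathcal K\times\mathbb R_+$, because $a\succeq0$ and $\rho e-\lambda^*\succeq0$ have a nonnegative inner product. □

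Now consider the QVI with operator $Gx+f$, where $G$ is positive definite, and with constraints

$$Ey\le b,\qquad x^TQ_iy\le c_i,\qquad\text{where }Q_i=R_i^TR_i\text{ and }c_i>0.$$

Stack $b-Ex$ and the vectors $(\sqrt{c_i},R_ix)$ into $w=w_0+Rx$. Then $x\in K(x)$ means $w\in\mathcal K$.

Suppose that $\|R_ix\|\le\sqrt{c_i}$. By the Cauchy–Schwarz inequality, a vector of the second-order cone is orthogonal to $(\sqrt{c_i},R_ix)$ exactly when it has the form

$$\pi_i(\sqrt{c_i},-R_ix),\qquad \pi_i\ge0,\quad \pi_i(c_i-x^TQ_ix)=0.$$

The KKT conditions are therefore equivalent to $Gx+f=R^T\lambda$ with $\lambda,w\in\mathcal K$ and $\lambda^Tw=0$. This is a conic LCP with the positive semidefinite matrix $M=RG^{-1}R^T$. Theorem 4.2 applies whenever a KKT point exists and a bound $\rho$ is known.

### 4.3 Linear and Convex Quadratic Programs

Consider

$$\min\ \psi(x):=\tfrac12x^THx+g^Tx\qquad\text{s.t.}\qquad Ax\ge b,\quad0\le x\le e, \tag{19}$$

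where $H$ is symmetric positive semidefinite. Let $d\ge2$ be the number of variables plus the number of rows of $A$. Any convex quadratic program with finite bounds on its variables can be scaled to this form, with all data in $[-1,1]$. No bound on the multipliers is needed here.

**Corollary 4.3** *Suppose that (19) is feasible, has data in $[-1,1]$, and has optimal value $\psi^*$. For $\varepsilon\in(0,1)$, a deterministic algorithm finds $x$ with*

$$0\le x\le e,\qquad\psi(x)\le\psi^*+\varepsilon,\qquad\|\max\{b-Ax,0\}\|_1\le\varepsilon$$

*in $O\big((d^\omega+d^2\log^2d)\log(d/\varepsilon)\big)$ operations.*

**Proof.** Let $\Lambda:=5d^2/\varepsilon$, and define $\ell(x,y):=\psi(x)+\Lambda y^T(b-Ax)$ for $\xi=(x,y)\in[0,1]^d$. The map $V:=(\nabla_x\ell,-\nabla_y\ell)$ is affine and monotone. Hence

$$\lambda=(\xi,\pi),\qquad w=(V(\xi)+\pi,\ e-\xi)$$

defines a monotone LCP of order $2d$.

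Put $\kappa:=1+\|V(e/2)\|_\infty$. At $\xi=e/2$ and $\pi=2\kappa e$, all complementary products lie in $[\kappa/2,3\kappa/2]$. This point therefore belongs to $\mathcal N(\kappa/2,4)$. Since $\kappa=O(d^3/\varepsilon)$, Theorems 3.2 and 3.3 give a feasible pair with $\lambda^Tw\le\varepsilon$ within the stated cost.

For this pair and every $\xi'=(x',y')\in[0,1]^d$, convexity and concavity of $\ell$ give

$$\ell(x,y')-\ell(x',y)\le V(\xi)^T(\xi-\xi')\le(V(\xi)+\pi)^T\xi+\pi^T(e-\xi)\le\varepsilon.$$

Let $x'$ be optimal for (19), and let $y'$ be the indicator vector of the constraints violated by $x$. Then

$$\psi(x)+\Lambda\,\|\max\{b-Ax,0\}\|_1\le\psi^*+\varepsilon.$$

Both claims follow, because $|\psi|\le2d^2$ on the unit box. □

## 5 Final Remarks

We have shown that, for monotone LCPs, the factor $\sqrt m$ of interior-point theory need not be paid in Newton matrices. With a factorization it is paid in solves, and with an explicit inverse it disappears from the operation count. The question raised by the experiments in [9] thus has a positive theoretical answer for affine QVIs with a monotone reduced KKT matrix.

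The results have clear limits. They count operations in exact arithmetic, and we have not analyzed rounding errors or bit complexity. The constants are large and have not been optimized, and we report no numerical experiments. With the presently known matrix multiplication algorithms, Corollary 4.3 has the same exponent as [2, 6]. Its contribution is that it remains valid down to $\omega=2$ and needs no inverse maintenance.

Finally, the proofs use both the linearity of $U$ and the bound $\|U\|\le1$. They therefore do not cover nonlinear operators or general P-matrices, both of which are allowed in the local theory of [9].
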